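# The Separation Algorithm: Flow Recovery from Integer Pseudoflows in O(m log log(nU)) Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudoflow and push-relabel algorithms find a minimum cut before they find a maximum flow. On a network with $n$ nodes and $m$ arcs, turning their final pseudoflow or preflow into a flow takes $O(m\log n)$ time with dynamic trees. We ask whether this logarithm is needed. For integer capacities at most $U$ and an integer pseudoflow, we give a randomized algorithm that performs the conversion in $O(m\log\log(nU))$ expected time. This is $o(m\log n)$ whenever $\log U=n^{o(1)}$. The expected time is $O(m)$ when $m\ge n\log^c(nU)$, where $c$ is a large absolute constant. One ingredient is of separate interest: in $O(m+n\log^c(nU))$ expected time, an integer pseudoflow can be replaced by one with the same excesses whose free arcs form a forest. A bound of the same form follows for flow rounding.

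*Subject classifications:* flow algorithms; pseudoflow; preflow; flow recovery; flow rounding.

## 1. Introduction

The flow recovery problem starts from arc values that respect the capacities of a network but leave some nodes unbalanced. The values are to be lowered until the nodes are balanced, without disturbing a minimum cut that they already saturate.

Two major families of maximum-flow algorithms end with this task. The first phase of the push-relabel algorithm of Goldberg and Tarjan (1988) leaves excesses on the source side of a minimum cut. The pseudoflow algorithm of Hochbaum (2008) also leaves deficits on the sink side. Hochbaum (2008, §8) removes both by flow decomposition, in $O(m\log n)$ time with the dynamic trees of Sleator and Tarjan (1983).

The difficulty comes from directed cycles. If the arcs carrying flow form an acyclic graph, one pass in reverse topological order returns all the excess. Linear time is also known for normalized trees in closure graphs (Hochbaum 2001) and for preflows in planar graphs (see Klein and Mozes 2010). For general networks with $m\le n^{2-\epsilon}$, we know of no bound below $O(m\log n)$, even when capacities are polynomially bounded. Maximum flow itself can now be computed in almost-linear time (Chen et al. 2022), and near-linear time has been announced (arXiv:2612.21496). We know of no bound from that line of work as low as $O(m\log n)$.

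We ask whether recovery is cheaper than the decomposition used to achieve it, and show that for integer data it can be done below the dynamic-tree bound. Recovery only requires dividing a flow with two sinks into a part for each sink. We call this *flow separation*. Separation turns out to take time linear in the number of ones in the binary expansions of the arc flows.

To use this fact, we round the flow so that almost every arc carries a power of two, and separate the rounded flow. We then round one of its two parts so that, on almost every arc, it carries all of the original flow or none. Subtracting that part deletes a constant fraction of the arcs in expectation. Both roundings take linear time when the average degree exceeds a polylogarithmic threshold. Sparser networks are first brought to that degree by eliminating nodes.

The results are the following. Capacities are integers at most $U$, and $c$ is an absolute constant. All algorithms are always correct, and the time bounds hold in expectation.

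1. A maximum flow is recovered from an optimal normalized tree with integer pseudoflow, or from an integer maximum preflow, in time
$$O\!\left(m\log\Big(2+\frac{n\log^c(nU)}{m}\Big)\right).$$
This is $O(m\log\log(nU))$ in general, and $O(m)$ for $m\ge n\log^c(nU)$.

2. An integer pseudoflow is converted into one with the same excesses whose free arcs form a forest, as they do in a normalized tree, in time $O(m+n\log^c(nU))$.

3. A fractional flow with common denominator $Q$ and integer excesses is rounded to an integer flow, without bias, in time $O(m+n\log^c(nQ))$. The general bound of Kang and Payor (2015) is $O(m\log(n^2/m))$. For $Q$ polynomial in $n$, ours is smaller by a factor of order $\log n$ when $n\log^c(nQ)\le m\le n^{2-\epsilon}$. Goel et al. (2013) obtained a bound of our form for the special case of finding a perfect matching in the support of a doubly stochastic matrix.

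Several of the tools are adapted from earlier work. Pairing arcs into trails one binary digit at a time is in the spirit of Gabow (1976) and Cohen (1995). Our analysis of cuts follows Karger (1999, 2000) and Fung et al. (2011). Jambulapati et al. (2025) repair random signs into a circulation in order to sparsify Eulerian graphs. Kyng and Sachdeva (2016) eliminate nodes in random order without increasing the number of edges.

Section 2 gives notation and the results we quote, and §3 reduces recovery to separation. Section 4 separates flows with few binary ones, and §5 develops the rounding procedure. These are combined in §6 for dense networks and extended in §7 to all networks. Section 8 compares the algorithm with flow decomposition and states its limitations.

## 2. Preliminaries and Notations

The network has a source $s$ with no entering arcs and a sink $t$ with no leaving arcs. We assume $n\le m\le n^2$. For a vector on the arcs, the *excess* of a node is its inflow minus its outflow, and a negative excess is a *deficit*. A *pseudoflow* lies between zero and the capacities. It is a *preflow* if no node other than $s$ has a deficit, and a *feasible flow* if all nodes other than $s$ and $t$ have zero excess.

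A *circulation* is a vector, with entries of either sign, that has zero excess at every node. Given bounds $\ell\le x\le u$, arc $e$ is *free* if $\ell_e<x_e<u_e$. Directions are ignored when we speak of forests. Auxiliary graphs may have loops and parallel arcs.

Fix
$$N=2mU,\qquad L=\lceil\log_2N\rceil+1=O(\log(nU)).$$
In §§4–6, $n$ and $m$ denote the numbers of nodes and arcs of the input graph at hand. Both are at most $N$, and $N$ and $L$ keep their values.

We charge unit time for an arithmetic operation, a comparison, locating the leading binary digit of an integer, and drawing $O(L)$ random bits. Outside the routing subroutine of Corollary 2.1, all numbers are integers of $O(L)$ bits.

**Claim 2.1.** *If all excesses, and the values on all arcs outside some forest, are multiples of $q$, then so are the values on the forest.*

**Proof.** The excess of a leaf determines the value on its forest arc, which is therefore a multiple of $q$. Remove that arc from the forest and repeat. □

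We use three known results.

**Lemma 2.1 (Nagamochi and Ibaraki 1992).** *Given an undirected multigraph with $M$ edges and an integer $k$, one can find in $O(n+M)$ time forests $F_1,\dots,F_k$ such that $F_i$ is a maximal forest among the edges not in $F_1\cup\dots\cup F_{i-1}$.*

In particular, the ends of an edge that is in none of the forests are connected in each of them.

**Lemma 2.2 (Sleator and Tarjan 1983; see Kang and Payor 2015).** *Given $\ell\le x\le u$ on $M$ arcs, one can find in $O(n+M\log n)$ time a vector $x'$ within the same bounds and with the same excesses, whose free arcs form a forest. Only free arcs are changed. For integer data, $x'$ is integer, and it can be made to satisfy $\mathbb E[x']=x$ in the same expected time.*

The method inserts the free arcs one at a time into a dynamic forest. Suppose an arc closes a cycle that has room $\alpha$ in one direction and $\beta$ in the other. Either amount is pushed, and the arcs that reach a bound are removed. Pushing $\alpha$ with probability $\beta/(\alpha+\beta)$ preserves the expectation, as in Gandhi et al. (2006).

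**Lemma 2.3 (Peng 2016, building on Sherman 2013).** *Let a connected undirected graph have $M$ unit-capacity edges and node demands that sum to zero. In $O(M\log^{O(1)}M)$ time, a randomized algorithm finds, with high probability, a flow meeting the demands whose largest edge load is at most twice the minimum possible.*

**Corollary 2.1.** *There is an integer constant $a\ge1$ with the following property. Let $\Delta$ be a positive integer, and consider an undirected multigraph with $n\le N$ nodes and $M\le N$ edges. Suppose that given integer demands can be met with load at most $\Delta/2$ on every edge. Then an integer flow meeting them with loads at most $\Delta$ can be found in $O((n+M)L^a)$ time, with failure probability at most $1/(4L)$.*

**Proof.** Discard loops and subdivide parallel edges. Run Lemma 2.3 on each component $O(L)$ times and keep the best valid result. Then apply Lemma 2.2 with bounds $-\Delta$ and $\Delta$. The outcome is integer by Claim 2.1. □

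## 3. The Flow Recovery and the Flow Separation Problems

Consider a directed multigraph with a source $s$ that has no entering arcs and two sinks $t,t'$ that have no leaving arcs. The other nodes are *inner*. In such a graph, a *flow* is a nonnegative integer vector with zero excess at every inner node. A flow is *red* if it vanishes on the arcs entering $t'$, and *blue* if it vanishes on the arcs entering $t$.

**Problem Name:** Flow separation.

**Instance:** A flow $f$ with values at most $N/2$.

**Task:** Find a red flow $r$ and a blue flow $b$ with $r+b=f$.

Now let $f$ be a pseudoflow in the original network. Call a node set $X$, with $s\in X$ and $t\notin X$, *clean* if:

- $f$ vanishes on the arcs entering $X$;
- no node of $X\setminus\{s\}$ has a deficit;
- no node outside $X\cup\{t\}$ has positive excess.

**Lemma 3.1.** *Given an integer pseudoflow $f$, two flow separations produce an integer feasible flow $g\le f$ that equals $f$ on the arcs leaving every clean set. Each instance has at most $n+1$ nodes and $2m$ arcs, and the additional work is $O(m)$.*

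**Proof.** Add a node $t'$. For each $v\ne s,t$ with positive excess, add an arc $(v,t')$ carrying that excess. For each $v\ne s,t$ with a deficit, add a *deficit arc* $(s,v)$ carrying the missing amount. The added values are at most $mU=N/2$, and $f$ is now a flow. Separate it, and let $g_1$ be its red part.

Delete $t'$, move the tails of the deficit arcs to a new node $s'$, and reverse all arcs. Then $g_1$ is a flow with source $t$ and sinks $s,s'$. Separate it, and let $g$ be the part that vanishes on the deficit arcs. With directions restored, $g$ is a feasible flow in the original network, and $g\le g_1\le f$.

Let $X$ be clean, and let $Y$ be the set of original nodes outside $X\cup\{t\}$. The blue flow $f-g_1$ vanishes on arcs entering $t$ and on arcs from $Y$ to $X$. No arc goes from $Y$ to $t'$. Hence $f-g_1$ vanishes on every arc leaving $Y$. As it is nonnegative and balanced on $Y$, it also vanishes on every arc entering $Y$. An original arc leaving $X$ enters $Y$ or $t$, so $g_1=f$ on it.

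Symmetrically, $g_1-g$ vanishes on the original arcs leaving $s$ and on the original arcs entering $X$. No deficit arc enters $X\setminus\{s\}$. So $g_1-g$ vanishes on all arcs entering $X\setminus\{s\}$, and therefore on all arcs leaving it. Thus $g=f$ on the arcs leaving $X$. □

In an optimal normalized tree of the pseudoflow algorithm, the source and the strong nodes form a clean set whose leaving arcs are saturated. The flow $g$ is then maximum.¹ For a preflow, the set of all nodes other than $t$ is clean, so $g$ delivers the same amount to $t$ as $f$ does.

## 4. Separating a Flow with Few Binary Ones

Replace each arc by parallel arcs, one for each one in the binary expansion of its flow. Every arc now carries a power of two. The following procedure treats the largest power first.

```
procedure shortcut {f}
begin
  for j = L−1 down to 0 do
    Let E_j be the current set of arcs of value 2^j;
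    At each inner node, pair entering with leaving arcs of E_j
      until one kind runs out;
    {The pairs partition E_j into closed and open trails.}
    Color red, and remove, the closed trails and the trails from s to t;
    Color blue, and remove, the trails from s to t′;
    Replace every other trail by two arcs of value 2^(j−1)
      from its first node to its last node;
  end
end
```

**Lemma 4.1.** *A flow with values at most $N$, whose binary expansions contain $B$ ones in total, can be separated in $O(n+m+L+B)$ time.*

**Proof.** Let $B_i$ be the initial number of arcs of value $2^i$. Every stage preserves the balance at inner nodes. At the start of stage $j$, no arc has value above $2^j$, and the arcs of value below $2^j$ are initial arcs.

Let $d_j(v)$ be the number of arcs of $E_j$ left unpaired at inner node $v$. By balance, $2^jd_j(v)$ is at most the total value of the smaller arcs incident with $v$. A trail that is replaced has an end at an inner node, where its arc is unpaired. The number $\tau_j$ of replaced trails therefore satisfies
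$$\tau_j\le\sum_v d_j(v)\le 2\sum_{i<j}2^{\,i-j}B_i .$$
In particular $\tau_0=0$, so all values stay integer and no arc survives the last stage. Summing over $j$ gives $\sum_j\tau_j\le2B$, and so
$$\sum_j|E_j|=B+2\sum_j\tau_j\le5B .$$
Stage $j$ visits only the nodes incident with $E_j$ and takes $O(1+|E_j|)$ time.

To obtain the separation, undo the stages. An arc on a trail colored at stage $j$ receives red value $2^j$ or $0$, according to the color. An arc on a replaced trail receives the sum of the red values of the two replacements. By induction, the red values lie between zero and the arc values and are balanced at inner nodes. They are also zero on arcs entering $t'$ and full on arcs entering $t$. Finally, add the red values of the parallel copies of each original arc. □

Used directly, Lemma 4.1 gives only $O(mL)$ time. We will apply it to a rounded flow with $B=O(m)$.

## 5. Rounding in Dense Networks

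Let $p$ be the power of two with $L^{-a}/32<p\le L^{-a}/16$, and put
$$k=192L/p^2,\qquad D=4kL^{a+1}=O(L^{3a+2}).$$

### 5.1. A Circulation That Is Tight on Half of the Arcs

In this subsection $m\ge Dn$, and every arc has an integer *width* $w_e$ with $1\le w_e\le N$. We seek a circulation $z$ with $|z_e|\le w_e$ for every arc and with equality for many arcs.

Divide the arcs into at most $L$ *classes*. A class consists of the arcs with $\Delta\le w_e<2\Delta$, for a power of two $\Delta$. Each class is processed separately.

```
procedure sign {a class, Δ}
begin
  Find forests F_1, …, F_k in the class by Lemma 2.1 and reserve their arcs;
  for every other arc e of the class, independently, do
    With probability p, reserve e;
    Otherwise set z_e = w_e or z_e = −w_e, with equal probability;
  end
  Set z_e = 0 on all reserved arcs;
end
```

The reserved arcs will carry away the imbalance caused by the random signs. The next lemma shows that they have room to do so.

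**Lemma 5.1.** *For a given class, the following holds with probability at least $1-1/(4L)$. For every node set $X$, the net amount that $z$ sends out of $X$ on the class is at most $\Delta/2$ times the number of reserved arcs of the class with exactly one end in $X$.*

**Proof.** For an arc $e=(u,v)$ of the class that is outside the forests, let
$$\sigma_e=\mathbf 1[u\in X]-\mathbf 1[v\in X].$$
Call the vector $\sigma$ the *trace* of $X$. The net amount in question is $\sum_e\sigma_ez_e$, so sets with zero trace satisfy the lemma.

Let $X$ have nonzero trace, and let $\gamma$ arcs of the class have exactly one end in $X$. Each forest contains such an arc, so $\alpha=\lfloor\gamma/k\rfloor\ge1$. Some forest $F_i$ contains at most $\alpha$ of them. These arcs, together with the end of each that lies in $X$, determine the trace. Indeed, $\sigma_e$ is a telescoping sum along the path in $F_i$ between the ends of $e$. The number of traces arising with a given $\alpha$ is therefore at most
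$$k(2n)^\alpha\le e^{2L\alpha},$$
since $k\le m\le2^L$ and $2n\le2^L$.

Fix such a trace, and let it have $q$ nonzero entries. Let $\rho_e$ be $1$ if $e$ is reserved and $0$ otherwise. Define
$$Z=\sum_{e:\,\sigma_e\ne0}\Big(\frac{\sigma_ez_e}{\Delta}-\frac{\rho_e}{2}\Big).$$
The $q$ terms are independent, lie in $[-2,2]$, and have mean $-p/2$. Exactly $\gamma-q$ forest arcs have one end in $X$, so $X$ violates the lemma precisely when $Z>(\gamma-q)/2$. In that case
$$Z-\mathbb E Z>\frac{\gamma-q}{2}+\frac{pq}{2}\ge\frac{p\gamma}{2}\ge\frac p2\max\{q,\alpha k\}.$$
The last expression depends only on the trace and on $\alpha$. By Hoeffding's inequality, $Z-\mathbb EZ$ exceeds it with probability at most
$$\exp\Big(-\frac{p^2\max\{q,\alpha k\}^2}{32q}\Big)\le\exp\Big(-\frac{p^2\alpha k}{32}\Big)=e^{-6L\alpha}.$$
The total failure probability is at most $\sum_{\alpha\ge1}e^{-4L\alpha}\le1/(4L)$. □

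**Lemma 5.2.** *If $m\ge Dn$, one can find in $O(m)$ expected time an integer circulation $z$ with $|z_e|\le w_e$ on all arcs and $|z_e|=w_e$ on at least $m/2$ arcs.*

**Proof.** An attempt begins by running *sign* on every class, which takes $O(Ln+m)=O(m)$ time. The forests contain at most $Lkn\le m/(4L^a)$ arcs. By Markov's inequality, with probability at least $3/4$ the number of other reserved arcs is at most $4pm\le m/(4L^a)$. If there are more, abandon the attempt.

With probability at least $3/4$, the conclusion of Lemma 5.1 holds for all classes. Then, by the feasibility theorem of Gale (1957), the excesses caused by each class can be cancelled by a flow on its reserved arcs, used in either direction, with loads at most $\Delta/2$. Apply Corollary 2.1 to every class, stopping each call at its time bound, and add the resulting flows to $z$. The calls take
$$O\big((Ln+m/L^a)L^a\big)=O(m)$$
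time in total. The probability that some call fails on a feasible input is at most $1/4$.

If nothing fails, $z$ is an integer circulation. A reserved arc has $|z_e|\le\Delta\le w_e$. The other arcs, at least $m/2$ in number, have $|z_e|=w_e$. An attempt succeeds with probability at least $1/4$ and can be checked in $O(m)$ time. Repeat until one succeeds. □

### 5.2. Reducing the Free Arcs to a Forest

**Theorem 5.1.** *Let $\ell\le x\le u$ be integer vectors with $u_e-\ell_e\le N$ on every arc. In $O(m+nDL)$ expected time, one can find an integer vector $x'$ such that:*

1. *$\ell\le x'\le u$, and $x'$ has the same excesses as $x$;*
2. *$x'_e=x_e$ on every arc that is not free for $x$;*
3. *the free arcs of $x'$ form a forest;*
4. *$\mathbb E[x']=x$.*

**Proof.** Suppose that there are $\mu\ge Dn$ free arcs. Apply Lemma 5.2 to them with $w_e=\min\{x_e-\ell_e,\,u_e-x_e\}$. Replace $x$ by $x+z$ or $x-z$, according to a fair coin. This preserves the bounds, the excesses and the expectation.

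An arc with $|z_e|=w_e$ reaches a bound for at least one outcome of the coin. The expected number of free arcs after the step is therefore at most $3\mu/4$. A step takes $O(\mu)$ expected time, so all steps together take $O(m)$ expected time.

When fewer than $Dn$ arcs are free, finish with Lemma 2.2 in $O(nDL)$ expected time. The successive vectors form a bounded martingale that stops with probability one, which gives the last property. □

We refer to this operation as *rounding $x$ between $\ell$ and $u$*. Rounding a pseudoflow between zero and the capacities gives the second result listed in §1. The third is the following.

**Corollary 5.1.** *Let the values of $x$ be multiples of $1/Q$, on a graph with $m\le n^2$, and let all its excesses be integers. In $O(m+n\log^{O(1)}(nQ))$ expected time, one can find $x'$ with the same excesses, with $x'_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ on every arc, and with $\mathbb E[x']=x$.*

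**Proof.** Take $N=2(m+n)Q$ and round $Qx$ between $Q\lfloor x\rfloor$ and $Q\lceil x\rceil$. By Claim 2.1, every value of the result is a multiple of $Q$. Divide by $Q$. □

## 6. The Separation Algorithm

Arcs with zero flow are deleted, so $f_e\ge1$ throughout this section. Whenever we round, we regard $s$, $t$ and $t'$ as a single node. A nonnegative integer vector is then a flow exactly when it is a circulation. Rounding a flow between nonnegative bounds therefore gives a flow.

```
procedure extract {f}
begin
  For each arc e, let ℓ_e be the largest power of two not exceeding f_e;
  Round f between ℓ and 2ℓ, obtaining f*;
  Separate f* into r + b by Lemma 4.1;
  Let y be r or b, according to a fair coin;
  Round y between 0 and 2f, obtaining y*;
  Output h = y*/2, with the color of y;
end
```

**Lemma 6.1.** *Procedure* extract *takes $O(m+nDL)$ expected time. Its output $h$ is a flow of the stated color with $h\le f$. The expected number of arcs with $h_e=f_e$ is at least $m/4-n$.*

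**Proof.** We have $0\le y\le f^*\le2\ell\le2f\le N$, so both roundings and the separation have valid inputs. Outside a forest, every value of $f^*$ is a power of two. Its binary expansions thus contain at most $m+nL$ ones, and the time bound follows from Lemma 4.1 and Theorem 5.1.

Outside a forest, $y^*_e$ is $0$ or $2f_e$. As $y^*$ is a circulation, Claim 2.1 shows that all its values are even. So $h$ is a flow, and $h\le f$. An arc with $y_e=0$ is not free in the second rounding and keeps the value zero. Hence $h$ has the color of $y$.

Both roundings are unbiased and the coin is fair, so
$$\mathbb E[h]=\tfrac12\mathbb E[y]=\tfrac14\mathbb E[f^*]=\tfrac14f .$$
The sum $\sum_eh_e/f_e$ therefore has expectation $m/4$. Its terms lie in $[0,1]$, and fewer than $n$ of them differ from $0$ and $1$. □

The complete algorithm removes flows of one color at a time.

```
procedure separate {f}
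begin
  r = b = 0;
  while f has at least nDL arcs do
    h = extract {f};
    Add h to r or to b, according to its color;
    f = f − h, and delete the arcs whose flow is now zero;
  end
  Separate the remaining flow by Lemma 4.1 and add its parts to r and b;
end
```

**Theorem 6.1.** *Procedure* separate *solves the flow separation problem in $O(m+nDL^2)$ expected time.*

**Proof.** The remainder is always a flow, and a sum of flows of one color has that color. This proves correctness.

Consider an iteration that starts with $\mu\ge nDL\ge8n$ arcs. By Lemma 6.1, it takes $O(\mu)$ expected time and leaves at most $3\mu/4+n\le7\mu/8$ arcs in expectation. The loop therefore takes $O\big(m\sum_i(7/8)^i\big)=O(m)$ expected time. The remaining flow has fewer than $nDL^2$ binary ones, and Lemma 4.1 bounds the last step. □

## 7. Flow Recovery in Arbitrary Networks

Theorem 6.1 is linear when the average degree is at least $DL^2$. To reach that degree, we remove nodes without increasing the number of arcs.

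An inner node $v$ is *eliminated* as follows. Color its loops red and delete them. While arcs remain at $v$, take an entering arc $(u,v)$ and a leaving arc $(v,w)$, and let $\delta$ be the smaller of their values. Create a new arc $(u,w)$ of value $\delta$, subtract $\delta$ from both old arcs, and delete those that reach zero. Because $v$ is balanced, its entering and leaving arcs run out together.

**Lemma 7.1.** *Eliminating an inner node of degree $d$ takes $O(1+d)$ time. It produces a flow with no more arcs and no larger maximum value. A separation of the new flow gives a separation of the old one in $O(1+d)$ time.*

**Proof.** Each step creates one arc, deletes at least one, and preserves all excesses. It takes constant time with doubly linked adjacency lists.

Given a separation of the new flow, add the red value of each new arc to both arcs from which it was made. The red values are then balanced at $v$, and the other excesses are unchanged. The new arcs made from an old arc have values summing to its value, so the red values stay within bounds. An old arc entering a sink is made only into arcs entering that sink. It is therefore entirely red if it enters $t$, and entirely blue if it enters $t'$. □

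We now return to the original meaning of $n$ and $m$.

**Theorem 7.1.** *There is an absolute constant $c$ with the following property. Let $f$ be an integer pseudoflow in a network with capacities at most $U$. An integer feasible flow $g\le f$ that equals $f$ on the arcs leaving every clean set can be found in expected time*
$$O\!\left(m\log\Big(2+\frac{n\log^c(nU)}{m}\Big)\right).$$

**Proof.** By Lemma 3.1, it suffices to separate a flow with at most $n$ inner nodes and at most $2m$ arcs. Put $K=DL^2$ and $\nu=\lfloor m/K\rfloor$. Note that $K=O(\log^c(nU))$ with $c=3a+4$.

While more than $\nu$ inner nodes remain, eliminate one chosen uniformly at random. The number of arcs never exceeds $2m$. When $i$ inner nodes remain, the chosen node thus has expected degree at most $4m/i$. By Lemma 7.1, the expected cost of performing the eliminations and later undoing them is at most
$$\sum_{i=\nu+1}^{n}O\Big(1+\frac mi\Big)=O\!\left(m\log\Big(2+\frac{n}{\nu+1}\Big)\right).$$
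This is within the stated bound, because $\nu+1>m/K$.

If $\nu=0$, every remaining arc goes from $s$ to a sink, which determines its color. Otherwise, Theorem 6.1 separates the remaining flow in $O(m+(\nu+3)K)=O(m)$ expected time. □

**Corollary 7.1.** *Let the capacities be integers at most $U$. Given an optimal normalized tree with integer pseudoflow, or an integer maximum preflow, a maximum flow can be found in $O(m\log\log(nU))$ expected time. If $m\ge n\log^c(nU)$, the expected time is $O(m)$.*

## 8. Comparing Separation with Flow Decomposition

Decomposition with dynamic trees disposes of arcs one at a time and pays $O(\log n)$ for each. The separation algorithm disposes of a constant fraction of them at once. Its logarithmic costs are confined to the small share of arcs that repair the imbalances. Where the bound is superlinear, all of the superlinear cost comes from the eliminations of §7. The sum in the proof of Theorem 7.1 also shows that the expected time never exceeds $O(m\log n)$, whatever the value of $U$.

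The older method keeps several advantages. It is deterministic, it accepts real capacities, and it can return an acyclic flow. None of these is claimed here. In addition, the published bound for Lemma 2.3 makes $c$ larger than 100. The improvement is asymptotic, and we do not propose the algorithm for practical use.

It remains open whether recovery takes linear time when $m=O(n)$, and whether the dependence on $U$ can be removed from the bound $O(m\log\log(nU))$.

## Endnote

1. Definition 8.1 of Hochbaum (2008) also asks that the recovered flow agree with the pseudoflow on all out-of-tree arcs. We do not require this, since it cannot always be achieved. On the path $(s,u,v,t)$ with capacities $3,2,1$, the pseudoflow algorithm ends with $(u,v)$ out of the tree and carrying two units, while the maximum flow is one.
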